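# THE GAUSSIAN IPF ALGORITHM WHEN THE MARGINAL PROBLEM IS UNSOLVABLE

Claude

*Autonomous unpublished manuscript*

We study the IPF algorithm for centered Gaussian distributions when the prescribed positive definite marginal covariances belong to no joint distribution. For any system of marginals we prove that, if the data are close enough to a generic point of the threshold of solvability, a single limit cycle attracts all initial covariances in the associated graphical model. If these data are compatible and unsolvable, the cycle consists of singular matrices, and the rescaled concentration matrices converge to a certificate of unsolvability. Genericity is not needed if every pair of variables occurs in some marginal. For three variables with compatible pair marginals the cycle is attracting at any distance from the threshold. In high dimension this fails: for an open set of unsolvable problems the algorithm, started from the identity, approaches no periodic orbit.

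*Keywords:* covariance selection, iterative proportional fitting, limit cycles, semidefinite complementarity

*AMS Subject Classification:* 62H22, 65C60, 90C33

## 1. INTRODUCTION

Let $C_1,\dots,C_r$ be sets covering $\{1,\dots,d\}$, and let $A_i$ be a positive definite matrix indexed by $C_i$. The Gaussian marginal problem asks for a positive semidefinite $d\times d$ matrix having the $A_i$ as principal submatrices. The Iterative Proportional Fitting (IPF) algorithm imposes these marginals one at a time, in cyclic order. It is a standard way of computing maximum likelihood estimates in covariance selection models, and it converges when a positive definite solution exists [7], [12], [13], [14].

There may be no solution at all, for instance when the marginals are estimated from different samples. This can happen even if they are compatible, that is, if they agree on all the intersections $C_i\cap C_j$. Take three variables of unit variance and give each pair the correlation $\rho\in(-1,1)$. The only candidate has eigenvalues $1+2\rho$, $1-\rho$, $1-\rho$. Thus the solution is positive definite for $\rho>-\frac12$, is singular for $\rho=-\frac12$, and does not exist for $\rho<-\frac12$.

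Asci and Piccioni [3] analyzed the corresponding example for $2\times2\times2$ tables. They found that past the threshold the limit splits into a cycle of three degenerate tables, which attracts every positive initial table. Limit cycles also occur in the experiments of Vomlel [15]. For tables with two marginals, convergence to a cycle is proved in [1], [4], [8]. For Euclidean projections onto bounded closed convex sets it goes back to [10]. We know of no such theorem for the Gaussian algorithm.

Our aim is to find out how general the bifurcation of [3] is among Gaussian models. A new difficulty is that a table has finitely many possible supports, whereas a Gaussian distribution has a continuum of them. In the example above, every plane through the origin that contains no coordinate axis carries a cycle of the algorithm. We show that near a generic point of the threshold, in every model, a semidefinite complementarity condition selects one cycle, and that this cycle attracts the whole model. For three variables no closeness to the threshold is needed. For many variables it cannot be dispensed with, because the hyperplane on which the distributions concentrate may keep turning forever.

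Section 2 states the results, of which Theorem 2 is the main one. Each of the remaining sections proves one theorem.

## 2. THE RESULTS

For symmetric matrices put $\langle U,W\rangle=\operatorname{tr}(UW)$ and $|U|^2=\langle U,U\rangle$. A matrix indexed by $C_i$ is padded with zeros when necessary. The symmetric matrices so obtained form a space $L_i$. Let $L=L_1+\dots+L_r$, and let $P$ be the orthogonal projection onto $L$.

With $C=C_i$, the $i$-th fitting operator is

$$T_i(\Sigma)=\big(\Sigma-\Sigma_{\cdot C}\Sigma_C^{-1}\Sigma_{C\cdot}\big)+\Sigma_{\cdot C}\Sigma_C^{-1}A_i\Sigma_C^{-1}\Sigma_{C\cdot}. \tag{1}$$

It is defined whenever the principal submatrix $\Sigma_C$ is invertible. If $\Sigma\succeq0$, then $T_i(\Sigma)\succeq0$ has the same range. If $\Sigma\succ0$, then

$$T_i(\Sigma)^{-1}=\Sigma^{-1}+A_i^{-1}-\Sigma_C^{-1}. \tag{2}$$

The IPF iterations are $\Sigma^{(rn+i)}=T_i(\Sigma^{(rn+i-1)})$, for $n\ge0$ and $i=1,\dots,r$. We call $r$ consecutive steps a *sweep* and write $K^{(n)}=(\Sigma^{(n)})^{-1}$. As usual, the algorithm starts in the graphical model

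$$\mathcal M=\{\Sigma\succ0:\ \Sigma^{-1}\in L\},$$

which contains the identity and is invariant by (2).

A compatible family $A=(A_1,\dots,A_r)$ is the family of blocks of a unique $a\in L$. It is solvable exactly when $a$ lies in the closed convex cone $\mathcal K=\{P\Sigma:\Sigma\succeq0\}$. By the *threshold* we mean the set of boundary points of $\mathcal K$ whose blocks are positive definite.

The map $P$ is a bijection from $\mathcal M$ onto the interior of $\mathcal K$ [7], [9]. Its inverse $\Psi$, the maximum determinant completion, is analytic. The following result is classical ([14]; [13], Theorem 5.4).

**Proposition 1.** If $a$ is in the interior of $\mathcal K$ and $\Sigma^{(0)}\in\mathcal M$, then $\Sigma^{(n)}\to\Psi(a)$.

Call $a^*\in\mathcal K$ *regular* if $\Psi$ is Lipschitz on the intersection of its domain with some ball centered at $a^*$.

**Theorem 2.** Let $a^*\in\mathcal K$ be regular, with positive definite blocks $A^*=(A_1^*,\dots,A_r^*)$. There are $\alpha>0$ and a neighborhood of $A^*$ such that the following holds for every family $A$ in it, compatible or not.

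(i) There are positive semidefinite matrices $S_0,S_1,\dots,S_r=S_0$ and $Z\in L$, with $S_i=T_i(S_{i-1})$ and $ZS_i=0$, such that for every $\Sigma^{(0)}\in\mathcal M$

$$\Sigma^{(rn+i)}=S_i+O(n^{-\alpha}),\qquad \lim_{n\to\infty}K^{(rn)}/n=Z .$$

(ii) The diameter of the cycle $\{S_i\}$ lies between two fixed positive multiples of the distance from $A$ to the set of solvable families.

(iii) If $A$ is compatible and unsolvable, then $\langle Z,a\rangle<0$. In this case the $S_i$ are singular and not all equal, and the error in (i) is at least of order $1/n$.

In (iii) the matrix $Z$ certifies unsolvability, since $\langle Z,P\Sigma\rangle\ge0$ for all $\Sigma\succeq0$. The next result shows that regularity is a mild assumption.

**Theorem 3.** If every pair of variables is contained in some $C_i$, all points of $\mathcal K$ are regular. In general, the non-regular points lie in a semialgebraic subset of $\partial\mathcal K$ of dimension at most $\dim L-2$. In particular, almost every point of the threshold is regular.

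The first case includes three random vectors of arbitrary dimensions with prescribed pair marginals.

To see what happens without closeness to the threshold, we take

$$C_j=\{1,\dots,d\}\setminus\{j\},\qquad j=1,\dots,d,\qquad d\ge3, \tag{3}$$

with indices read modulo $d$. A compatible family is now a full symmetric matrix $a$ whose proper principal submatrices are positive definite. It is unsolvable exactly when $\det a<0$.

**Theorem 4.** In (3) let $d=3$, and let $a$ be compatible and unsolvable. Rescale the variables, changing signs if necessary, so that $a$ has unit diagonal and $v^Tav<0$ for some positive vector $v$. Put $\rho_l=a_{l,l+1}$ and $\pi_l=(1-\rho_l^2)^{-1}$. Then the system

$$w_l=\frac{\pi_l}{w_l}-\rho_{l-1}\frac{\pi_{l-1}}{w_{l-1}},\qquad l=1,2,3, \tag{4}$$

has a unique positive solution. For every $\Sigma^{(0)}\succ0$, the sequence $\Sigma^{(3n+j)}$ converges to the covariance of the Gaussian distribution on the plane $w^Tx=0$ whose marginal on $C_j$ is $A_j$. The three limits are distinct.

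In the example of the Introduction, with $\rho<-\frac12$, the plane is $x_1+x_2+x_3=0$. The cycle consists of

$$\begin{pmatrix}1&\rho&-1-\rho\\ \rho&1&-1-\rho\\ -1-\rho&-1-\rho&2+2\rho\end{pmatrix}$$

and its images under cyclic shifts of the coordinates, just as in [3].

**Theorem 5.** For some $d$ there is a nonempty open set of compatible unsolvable data $a$ for the model (3) such that, if $\Sigma^{(0)}=I$, the sequence $\Sigma^{(dn+1)}$ has a continuum of limit points. In particular, the algorithm approaches no periodic orbit, of any period.

We do not estimate the size of the neighborhood in Theorem 2 or the dimension in Theorem 5.

## 3. PROOF OF THEOREM 2

For solvable problems one classically uses the divergence from a solution as a Lyapunov function [6]. Here we first construct a cycle, and then show that one of its points can take the place of the missing solution.

By regularity, $\Psi$ extends to a Lipschitz map on

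$$\mathcal K_\eta=\{b\in\mathcal K:\ |b-a^*|\le\eta\}$$

for small $\eta$, with $\Psi(b)\succeq0$ and $P\Psi(b)=b$. Put $Q=\Psi(a^*)$ and $\varepsilon=|A-A^*|$. We take $\eta$ small, and then $\varepsilon$ small compared with $\eta$. The letters $c$ and $M$ denote positive constants independent of $A$. In the local estimates (8)–(10) and (12) they are also independent of $\eta$.

For a sweep starting at $\Sigma_0=\Sigma$, write

$$\Sigma_i=T_i(\Sigma_{i-1}),\qquad U_i=A_i^{-1}-\big((\Sigma_{i-1})_{C_i}\big)^{-1},\qquad Y(\Sigma)=U_1+\dots+U_r .$$

These are smooth functions of $(A,\Sigma)$ near $(A^*,Q)$. By (2),

$$\Sigma_i\big(I+(U_1+\dots+U_i)\Sigma\big)=\Sigma. \tag{5}$$

This is an identity between rational functions, so it also holds for singular $\Sigma$.

**Step 1: $Y$ is strongly monotone.** For $\Sigma\succeq0$ put $|U|_\Sigma^2=\operatorname{tr}(U\Sigma U\Sigma)$. For $s,\delta\in L_1\times\dots\times L_r$ put

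$$\bar s=s_1+\dots+s_r,\qquad B(s,\delta)=\sum_{j\le i}\operatorname{tr}(s_iQ\delta_jQ).$$

The blocks of $Q$ are positive definite, so the usual Gauss–Seidel identity gives

$$2B(\delta,\delta)=|\bar\delta|_Q^2+\sum_i|\delta_i|_Q^2\ \ge\ |\bar\delta|_Q^2+c|\delta|^2. \tag{6}$$

At $(A^*,Q)$ all the $U_i$ vanish. Let $\dot U=(\dot U_1,\dots,\dot U_r)$ be their derivative there with respect to $\Sigma$, in a direction $\sigma$. By (5) the derivative of $\Sigma_i$ is $\sigma-Q(\dot U_1+\dots+\dot U_i)Q$. Its block on $C_i$ is zero, and therefore

$$B(s,\dot U)=\langle\bar s,\sigma\rangle\quad\text{for all } s. \tag{7}$$

Now let $\Sigma=\Psi(b)$ and $\Sigma'=\Psi(b')$ with $b,b'\in\mathcal K_\eta$. Put $\sigma=\Sigma-\Sigma'$ and $\delta_i=U_i(\Sigma)-U_i(\Sigma')$. From (7) and the mean value theorem,

$$|B(s,\delta)-\langle\bar s,\sigma\rangle|\le M\eta|s||\sigma|. \tag{8}$$

Taking $s=\delta$ gives $|\delta|\le M|\sigma|$. Next take $s$ with $\bar s=b-b'$ and $|s|\le M|b-b'|$. Then $\langle\bar s,\sigma\rangle=|b-b'|^2\ge c|\sigma|^2$ by regularity, so $|\sigma|\le M|\delta|$ for small $\eta$. Using (6) and (8) once more, we find that $W=Y(\Sigma)-Y(\Sigma')$ satisfies

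$$|W|\le M|\sigma|,\qquad \langle W,\sigma\rangle\ge\tfrac12|W|_Q^2+c|\sigma|^2. \tag{9}$$

**Step 2: construction of the cycle.** Send $b\in\mathcal K_\eta$ to the point of $\mathcal K_\eta$ nearest to $b-Y(\Psi(b))$. By Brouwer's theorem this map has a fixed point $b$. With $S=\Psi(b)$ and $Z=Y(S)$, this means that

$$\langle Z,b'-b\rangle\ge0\quad\text{for all } b'\in\mathcal K_\eta.$$

Let $b^\circ\in\mathcal K$ represent the solvable family nearest to $A$, at distance $\varepsilon^\circ\le\varepsilon$. Then $|b^\circ-a^*|\le M\varepsilon$. Also $|Y(\Psi(b^\circ))|\le M\varepsilon^\circ$, since this matrix vanishes when the data are the blocks of $b^\circ$. By (9),

$$c|b-b^\circ|^2\le\langle Z-Y(\Psi(b^\circ)),\,b-b^\circ\rangle\le M\varepsilon^\circ|b-b^\circ|. \tag{10}$$

Hence $|b-a^*|\le M\varepsilon<\eta$. By convexity, the inequality $\langle Z,b'-b\rangle\ge0$ then extends to all $b'$ in the cone $\mathcal K$. It follows that $Z\succeq0$ and $\langle Z,S\rangle=0$, that is,

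$$S\succeq0,\qquad Z=Y(S)\succeq0,\qquad ZS=0 .$$

By (5), a sweep starting at $S_0=S$ returns to $S$. The intermediate matrices $S_i$ have the same range as $S$, so $ZS_i=0$.

By (10) the blocks of $S$ are within $M\varepsilon^\circ$ of $A$. So, by (1), the cycle has diameter at most $M\varepsilon^\circ$. Conversely, $(S_i)_{C_i}=A_i$ and the blocks of $S$ form a solvable family, so $\varepsilon^\circ$ is at most $\sqrt r$ times the diameter. This proves (ii).

**Step 3: a global Lyapunov function.** Consider the convex function

$$E(K)=\langle S,K\rangle-\log\det K .$$

Its decrease in a sweep starting at $\Sigma\in\mathcal M$ is

$$e=\log\det(I+\Sigma Y)-\langle S,Y\rangle,\qquad Y=Y(\Sigma).$$

Let $\lambda$ range over the eigenvalues of all the matrices $A_i((\Sigma_{i-1})_{C_i})^{-1}$, and put

$$D=\sum_\lambda(\lambda-1-\log\lambda)\ge0 .$$

The $i$-th step multiplies the determinant of the covariance by the product of the corresponding eigenvalues. Therefore

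$$D=\log\det(I+\Sigma Y)-\sum_i\langle A_i,U_i\rangle. \tag{11}$$

Since $A_i^{1/2}U_iA_i^{1/2}$ has eigenvalues $1-\lambda$, we also have $|U_i|\le M(\sqrt D+D)$.

By (1), $\Sigma_i$ lies between $\min(1,\lambda_{\min})\Sigma_{i-1}$ and $\max(1,\lambda_{\max})\Sigma_{i-1}$. Thus, if $D$ is small, all blocks of $\Sigma$ are close to their targets. Choose $D_0>0$ so that $D\le D_0$ implies $P\Sigma\in\mathcal K_\eta$ for all small $\varepsilon$.

Suppose first that $D>D_0$. By (11), for small $\varepsilon$,

$$e=D+\sum_i\langle A_i-S_{C_i},U_i\rangle\ge D-M\varepsilon(\sqrt D+D)\ge D/2 .$$

Suppose next that $D\le D_0$. Put $\sigma=\Sigma-S$, $W=Y-Z$ and

$$t=\langle Z,\sigma\rangle=\langle Z,\Sigma\rangle\ge0 .$$

Since $Z\succeq0$, we have $|Z|_\Sigma\le t$. Hence $\beta=|Y|_\Sigma\le t+|W|_\Sigma$. The numbers $t$, $|W|$, $\beta$ and $|\Sigma-Q|$ are all at most $M\eta$. Apply $\log(1+x)\ge x-x^2/2-|x|^3$ to the eigenvalues of $\Sigma Y$, and use (9). This gives

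$$\begin{aligned}e&\ge t+\langle W,\sigma\rangle-(\tfrac12+\beta)(t+|W|_\Sigma)^2\\ &\ge(1-M\eta)\,t+(c-M\eta)|\sigma|^2 .\end{aligned} \tag{12}$$

We now fix $\eta$ and the neighborhood of $A^*$. The two cases together show that $e\ge0$ on all of $\mathcal M$, and that for some $e_*>0$

$$|Y-Z|\le M(\sqrt e+e)\ \text{ always},\qquad t+|\sigma|^2\le Me\ \text{ if } e\le e_* . \tag{13}$$

**Step 4: convergence.** Write $K_n=K^{(rn)}$, and let $e_n,Y_n,t_n,\sigma_n$ refer to the sweep starting at $\Sigma^{(rn)}$. By (2),

$$K_n\preceq K_0+n\sum_iA_i^{-1}. \tag{14}$$

Since $E(K_n)\ge-\log\det K_n$, we get $\sum_{j\le n}e_j=O(\log n)$. The function $E$ need not be bounded below, so we must still exclude rare excursions away from $S$.

Let $m\le n$, $\ell=n+1-m$ and $G=e_m+\dots+e_n$. The gradient of $E$ at $K_m$ is $-\sigma_m$, so by convexity

$$G=E(K_m)-E(K_{n+1})\le\langle\sigma_m,K_{n+1}-K_m\rangle=\ell t_m+\sum_{j=m}^n\langle\sigma_m,Y_j-Z\rangle .$$

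If $e_m\le e_*$, then (13) and the Cauchy–Schwarz inequality give

$$G\le M\ell e_m+M\sqrt{e_m}\,\big(\sqrt{\ell G}+G\big).$$

After decreasing $e_*$, this implies $G\le M_1\ell e_m$ with a constant $M_1\ge1$.

Put $\hat e_j=\min(e_j,e_*)$ and $G_\ell=\hat e_{n+1-\ell}+\dots+\hat e_n$. Then

$$G_\ell\le M_1\ell\,\hat e_m=M_1\ell\,(G_\ell-G_{\ell-1}).$$

We have just proved this for $e_m\le e_*$, and it is trivial otherwise. Iterating,

$$\hat e_n=G_1\le G_{n+1}\prod_{\ell=2}^{n+1}\Big(1-\frac1{M_1\ell}\Big)=O\big(n^{-1/M_1}\log n\big).$$

By (13), $\sigma_n=O(n^{-\alpha})$ with $\alpha=1/(3M_1)$, and $Y_n\to Z$. Hence $K_n/n\to Z$. The intermediate steps are smooth near $S$, so (i) follows.

Finally, let $A$ be compatible and unsolvable. By continuity (11) holds at $S$, where it reads $D=-\langle Z,a\rangle$. If $D$ vanished, $S$ would be a solution. Thus $\langle Z,a\rangle<0$, and the $S_i$ are singular. They are not all equal, by (ii). By (2) and (14), the least eigenvalue of $\Sigma^{(n)}$ is at least of order $1/n$. This proves (iii). ∎

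## 4. PROOF OF THEOREM 3

If all pairs are covered, $\Psi$ is the identity map. In any case, interior points of $\mathcal K$ are regular. For boundary points we adapt two ideas from semidefinite programming: generic strict complementarity [2], and analytic continuation of the central path to the boundary [11]. The facts used about semialgebraic sets are in [5], Chapter 2.

**Generic boundary points.** Put $m=\dim L$ and

$$\mathcal Z=\{Z\in L:\ Z\succeq0,\ \operatorname{tr}Z=1\}.$$

The boundary of $\mathcal K$ is the union over $Z\in\mathcal Z$ of the faces

$$F(Z)=\{PQ:\ Q\succeq0,\ ZQ=0\}.$$

Let $N(Z)$ consist of the elements of $L$ that vanish as quadratic forms on $\ker Z$. It is the orthogonal complement of $F(Z)$ in $L$.

Partition $\mathcal Z$ into finitely many semialgebraic analytic manifolds $\mathcal V$, on each of which $\operatorname{rank}Z$ and $\dim N(Z)$ are constant. Since the rank is constant, the tangent vectors to $\mathcal V$ at $Z$ belong to $N(Z)$. They have trace zero, while $Z\in N(Z)$ has trace one. So

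$$\dim N(Z)\ge\dim\mathcal V+1. \tag{15}$$

The union of the faces $F(Z)$ with $Z\in\mathcal V$ has dimension at most $\dim\mathcal V+m-\dim N(Z)\le m-1$. We discard three semialgebraic sets:

- the faces for which (15) is strict;
- the relative boundaries of all the faces;
- the points that lie in $F(Z)$ for more than one $Z$.

The first two have dimension at most $m-2$ by the count above. So does the third, because a convex hypersurface is differentiable almost everywhere. We show that every remaining point $a^*\in F(Z)$ is regular.

**An analytic chart.** As $a^*$ is relatively interior to $F(Z)$, it has a solution with range $\ker Z$. The set of its solutions is compact. Let $Q$ be the one with maximal determinant on $\ker Z$. By the Lagrange conditions, the inverse of $Q$ on $\ker Z$ is the restriction of some quadratic form $U\in L$. We may take $U$ in the orthogonal complement $L'$ of $N(Z)$.

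For $(Z',U',s)$ near $(Z,U,0)$ in $\mathcal V\times L'\times\mathbb R$, put

$$\Sigma(Z',U',s)=(U'+Z'/s)^{-1}.$$

Use blocks 1 and 2 for the kernel and range of $Z'$, which vary analytically. The inverse of the lower diagonal block of $U'+Z'/s$ is $s(Z'_{22}+sU'_{22})^{-1}$. The block inversion formula therefore shows that $\Sigma$ is analytic across $s=0$, with

$$\Sigma(Z',U',0)=\begin{pmatrix}(U'_{11})^{-1}&0\\0&0\end{pmatrix},\qquad \langle Z',\Sigma\rangle=s\operatorname{rank}Z+O(s^2). \tag{16}$$

We claim that the derivative of $P\Sigma$ at $(Z,U,0)$ is injective. Suppose that $P\dot\Sigma=0$ for a tangent vector $(\dot Z,\dot U,\dot s)$. Differentiating the second formula in (16) gives $\dot s=0$. On $s=0$ we have $Z'\Sigma=0$, so $\dot ZQ+Z\dot\Sigma=0$. Hence

$$\dot\Sigma_{22}=0,\qquad\dot\Sigma_{21}=-Z_{22}^{-1}\dot Z_{21}Q_{11}.$$

Since $\dot Z_{11}=0$,

$$0=\langle\dot Z,\dot\Sigma\rangle=-2\operatorname{tr}\big(\dot Z_{12}Z_{22}^{-1}\dot Z_{21}Q_{11}\big),$$

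and so $\dot Z_{21}=0$. For small $\tau$ we then have $Z+\tau\dot Z\in\mathcal Z$ and $a^*\in F(Z+\tau\dot Z)$. Uniqueness of $Z$ forces $\dot Z=0$. Now $\dot\Sigma=-Q\dot UQ$, and $\langle\dot U,\dot\Sigma\rangle=0$ gives $\dot U\in N(Z)\cap L'=\{0\}$. This proves the claim.

Equality holds in (15), so the parameter space has dimension $m$. Thus $P\Sigma$ is an analytic diffeomorphism onto a neighborhood of $a^*$. By (16), interior points of $\mathcal K$ correspond to $s>0$. There $\Sigma\in\mathcal M$, and so $\Sigma=\Psi(P\Sigma)$. Hence $\Psi$ extends analytically to a neighborhood of $a^*$. ∎

## 5. PROOF OF THEOREM 4

**A vector recursion.** We first consider (3) for any $d$. By (2), after step $j$ the concentration matrix is

$$K=vv^T+A_j^{-1},\qquad v=K\mathbf e_j/\sqrt{K_{jj}},$$

where $\mathbf e_j$ is the $j$-th coordinate vector. At this stage the regression of $x_j$ on the other variables has coefficients $-v_i/v_j$ and residual variance $v_j^{-2}$.

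Step $l=j+1$ does not change the $l$-th column of $K$. So it replaces $v$ by

$$v'=\frac{v_lv+m_l}{\sqrt{v_l^2+m_{ll}}},\qquad m_l=A_{l-1}^{-1}\mathbf e_l, \tag{17}$$

where $m_{ll}>0$ is the $l$-th entry of $m_l$.

Let $a$ be unsolvable. By (11), the function $\langle a,K\rangle-\log\det K$ decreases by $D$ in each sweep. It is the Gaussian counterpart of $-\log\Lambda$ in [3]. Here $D$ is bounded away from zero, since otherwise positive definite matrices would come arbitrarily close to $a$. Together with (14), this shows that in the $n$-th sweep, for large $n$,

$$v^Tav\le-cn,\qquad |v|^2\le Mn. \tag{18}$$

The matrix $a$ has exactly one negative eigenvalue and is positive definite on each coordinate hyperplane. The set $\{v^Tav<0\}$ therefore consists of two opposite convex cones, which miss these hyperplanes. After a change of signs, one of them lies in the positive orthant. It contains $v$, because $v_j>0$.

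By (18), all entries of $v$ are then of exact order $\sqrt n$. Hence a sweep takes $v$ to a positive multiple of

$$v+X(v)+O(n^{-3/2}),\qquad X(v)=\sum_lm_l/v_l. \tag{19}$$

**The case $d=3$.** Now $m_l=\pi_l(\mathbf e_l-\rho_l\mathbf e_{l+1})$, and (4) says that $X(w)=w$. In terms of $z_l=\pi_l/w_l>0$, it becomes

$$z_l=\tfrac12\Big(\rho_{l-1}z_{l-1}+\sqrt{\rho_{l-1}^2z_{l-1}^2+4\pi_l}\Big).$$

The right side is a positive function of $z_{l-1}\in\mathbb R$ with Lipschitz constant at most $|\rho_{l-1}|<1$. The composition of the three functions is a contraction. So there is exactly one positive solution $w$.

Put $\Pi=\sum_l\pi_l$ and

$$H(v)=\Pi\log\Big(\frac1\Pi\sum_l\pi_l\frac{v_l}{w_l}\Big)-\sum_l\pi_l\log\frac{v_l}{w_l}.$$

This function is scale invariant and nonnegative. It vanishes only on multiples of $w$.

Normalize $v$ by $\sum_l\pi_lv_l/w_l=\Pi$, and set $\zeta_l=\pi_l/v_l-\pi_l/w_l$. Then $\nabla H=-\zeta$ and $X(v)_l=w_l+\zeta_l-\rho_{l-1}\zeta_{l-1}$. Therefore

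$$\begin{aligned}\nabla H\cdot X&=\sum_l\pi_l\Big(1-\frac{w_l}{v_l}\Big)-\sum_l\zeta_l(\zeta_l-\rho_{l-1}\zeta_{l-1})\\ &\le-\big(1-\max_l|\rho_l|\big)|\zeta|^2,\end{aligned}$$

because the first sum is nonpositive by the inequality between arithmetic and harmonic means.

On compact sets of positive directions, $H\le M|\zeta|^2$. By (19), the values of $H$ after successive sweeps thus satisfy

$$H_{n+1}\le(1-c/n)H_n+O(n^{-2}).$$

So $H_n\to0$. The direction of $v$ tends to that of $w$, and $|v|\to\infty$. The regression formula above now gives the stated limits.

An off-diagonal entry of $K$ is changed by only one step of each sweep, and it grows linearly. So none of the three increments in (2) tends to zero. Hence consecutive limits differ, and the three limits are distinct. ∎

## 6. PROOF OF THEOREM 5

We encode the data by a polygon in hyperbolic space, chosen so that the flow behind (19) traps orbits in a solid torus.

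On $\mathbb R^4$ put

$$[u,u']=u_0u_0'-u_1u_1'-u_2u_2'-u_3u_3' .$$

A *polygon* is a cyclic sequence of points $p_l$ of the hyperboloid $\{u:[u,u]=1,\ u_0>0\}$, with consecutive points distinct. Associate with it

$$\mu_l=[p_{l-1},p_l]\,p_{l-1}-p_l,\qquad X(u)=\sum_l\frac{\mu_l}{[p_l,u]} .$$

Write $u=u_0(1,y)$ with $|y|<1$. If $X(1,y)=(X_0,\mathbf X)$, the induced *field of the polygon* is $\xi(y)=\mathbf X-X_0y$. Terms of $X$ proportional to $u$ do not contribute to it.

**Lemma 6.** Let $\mathcal C$ be the uniform closure, on $|y|\le\frac12$, of the positive multiples of the fields of polygons. Then $\mathcal C$ is a convex cone. It contains $-y$, and it contains $(1-|y|^2)F(y)$ for every divergence free polynomial field $F$. The approximating polygons can be required to contain any given finite path.

*Proof.* Run $N$ times around one polygon and $N'$ times around another, and join them by at most two edges. The resulting field is $N\xi+N'\xi'+O(1)$. This proves convexity and, in the same way, the last assertion.

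Let $p$ be a point of the hyperboloid. Let $t_1,t_2,t_3$ be orthogonal to $p$ and to each other, with $[t_k,t_k]=-1$, and put $g=[p,u]$. Then

$$\sum_kt_k[t_k,u]=gp-u,\qquad \sum_k[t_k,u]^2=g^2-[u,u]. \tag{20}$$

The polygon with the two vertices $p$ and $p\cosh\tau+t_k\sinh\tau$ has

$$X=\tau^2\big(p/g+t_k[t_k,u]/g^2\big)+O(\tau^3).$$

By (20), the sum over $k$ of the leading coefficients is $4p/g-u/g^2$. For $p=(1,0,0,0)$ its field is $-4y$.

Fine polygons inscribed in a smooth closed curve $\gamma$ give in the limit $-\oint d\gamma/[\gamma,u]$. Take small circles about $p$, with either orientation. We find that the closed linear space $\mathcal C_0=\mathcal C\cap(-\mathcal C)$ contains the fields of

$$\frac{t_3[t_k,u]-t_k[t_3,u]}{g^2},\qquad k=1,2 .$$

Differentiate the $k$-th expression along the motion $\dot p=t_k$, $\dot t_k=p$ of the frame, and add the two results. By (20) the sum is

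$$2\big(t_3[u,u]-u[t_3,u]\big)/g^3 .$$

Now take $p$ proportional to $(1,b)$ and $t_3$ proportional to $(b\cdot z,z)$, with $|b|<1$ and $z\in\mathbb R^3$. This gives

$$(1-|y|^2)\,\frac{z-(b\cdot z)y}{(1-b\cdot y)^3}\in\mathcal C_0 .$$

Its Taylor term of degree $k$ in $b$ also lies in $\mathcal C_0$. It is a positive multiple of

$$(1-|y|^2)\Big(F-\frac{y\operatorname{div}F}{k+2}\Big),\qquad F=(b\cdot y)^kz .$$

Such $F$ span the homogeneous polynomial fields of degree $k$. The lemma follows by linearity. ∎

**A trapping torus.** The field

$$f(x)=\big(x_1x_3-x_2,\ \ x_2x_3+x_1,\ \ 1-|x|^2-x_3\big)$$

has divergence $-1$. In cylindrical coordinates it reads

$$\dot\varrho=\varrho x_3,\qquad\dot\theta=1,\qquad\dot x_3=1-\varrho^2-x_3^2-x_3 .$$

At $(\varrho,x_3)=(1,0)$ the linearization has trace $-1$ and determinant $2$. So there is a positive definite quadratic form $V$ in $(\varrho-1,x_3)$ such that $\{V\le1\}$ is a thin solid torus, and the derivative of $V$ along $f$ is negative on $\{0<V\le1\}$.

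Put $y=\kappa x$. By Lemma 6, $\mathcal C$ contains the field whose expression in the coordinates $x$ is

$$(1-\kappa^2|x|^2)(f+x/3)-x/3=f+O(\kappa^2).$$

Fix a small $\kappa>0$. Then there are polygons whose fields satisfy

$$\xi\cdot\nabla\theta>0\ \text{ on }\{V\le1\},\qquad \xi\cdot\nabla V<0\ \text{ on }\{\tfrac14\le V\le1\}. \tag{21}$$

**From polygons to marginals.** Let $G$ be a symmetric $d\times d$ matrix with unit diagonal, one positive eigenvalue and $d-1$ negative ones. Put $a=-G^{-1}$. The Schur complement formula gives

$$A_j^{-1}=G\mathbf e_j\mathbf e_j^TG-G,$$

which is positive definite on $C_j$. Thus $a$ is compatible and unsolvable, and

$$m_l=G_{l-1,l}\,G\mathbf e_{l-1}-G\mathbf e_l .$$

For a polygon with $d$ vertices, let $G^0=([p_i,p_j])$ and $Ju=([p_i,u])_i$. The matrix $G=(1+\tau)G^0-\tau I$ has the required form for every $\tau>0$. As $\tau\to0$, the vector $m_l$ tends to $J\mu_l$. Hence, for every $\delta>0$, the compatible unsolvable data with

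$$\max_l|m_l-J\mu_l|_\infty<\delta \tag{22}$$

form a nonempty open set.

Starting from the identity, we have $v=\mathbf e_1$ after step 1. From then on we can write $v=Ju+h$, where initially $u=0$ and $h=\mathbf e_1$, and (17) splits as

$$u'=\frac{v_lu+\mu_l}{\sqrt{v_l^2+m_{ll}}},\qquad h'=\frac{v_lh+m_l-J\mu_l}{\sqrt{v_l^2+m_{ll}}}. \tag{23}$$

Put $R=[u,u]$. When $R>0$ and $u_0>0$, we regard $y$, $V$ and $\theta$ as functions of $u$. In that case $[p_l,u]\ge\sqrt R$.

**Choice of the polygon.** Take a triangle with linearly independent vertices. Its Gram matrix itself defines an unsolvable problem with $d=3$, for which $(Ju)^Ta\,Ju=-[u,u]$. In this problem $h=0$ from step 2 onward. By Section 5, repeated laps of the triangle, starting from $u=0$, make $R\to\infty$, while $y$ converges to a point of the open unit ball. After a Lorentz transformation of the triangle, this point lies on the circle $V=0$.

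Next choose a polygon $\mathcal P$ satisfying (21). By Lemma 6 we may assume that it spans $\mathbb R^4$, contains one lap of the triangle, and has the same base point.

Consider a lap of $\mathcal P$ in (23), starting with $V\le1$ and $R\ge R_0$. Suppose that $\delta\le\eta$, and that $|h|_\infty\le\eta\sqrt R$ during the lap. For small $\eta$ and large $R_0$, the point $y$ moves by $u_0^{-2}\xi(y)$, up to an arbitrarily small multiple of $1/R$.

To find the change of $R$, put $g_l=[p_{l-1},p_l]$ and $k_l=[p_l,u]/\sqrt R$. Up to an arbitrarily small error, the change is

$$\sum_l\Big(2g_l\frac{k_{l-1}}{k_l}-2-\frac{g_l^2-1}{k_l^2}\Big)=\sum_l\frac{\Gamma_l}{k_l^2}+\sum_l\Big(\frac{k_{l-1}^2}{k_l^2}-1\Big).$$

Here $\Gamma_l\ge0$ is the Gram determinant of $p_{l-1}$, $p_l$ and $u/\sqrt R$. It vanishes only if these vectors are dependent, which cannot happen for all three sides of the triangle. The last sum is nonnegative by the inequality between arithmetic and geometric means.

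By compactness and (21), we can therefore fix $\eta\le\frac12$, $R_0$, $c$ and $M$, depending only on $\mathcal P$ and the torus, so that such a lap

- increases $R$ by an amount between $c$ and $M$;
- increases $\theta$ by an amount between $c/R$ and $M/R$;
- changes $V$ by at most $M/R$, and decreases it by at least $c/R$ if $V\ge\frac14$.

We also require $R_0\ge4M$ and $\eta\sqrt{R_0}\ge10$.

The final polygon consists of $N_1$ laps of the triangle followed by $N$ laps of $\mathcal P$. Its base point is $p_1$, and we count a sweep as the steps $2,\dots,d,1$. Choose $N_1$ so that, when $m_l=J\mu_l$, the triangular part of the first sweep ends with $R>R_0$ and $V<\frac14$. The recursion (23) is continuous, because $m_{ll}=g_l^2-1>0$. So the same holds, with $|h|_\infty\le2$, under (22) for small $\delta$.

**The orbit stays in the torus.** We argue by induction on the steps. We assume $|h|_\infty\le\eta\sqrt R$ for now, and verify this bound at the end.

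The first sweep ends with $V\le\frac12$ and $R\ge cN$. Consider a later sweep that starts in this way, with $R=\bar R$. Its triangular part changes $R$ by at most $M'$, and changes $V$ and $\theta$ by at most $M'/\bar R$. Here $M'$ does not depend on $N$, once $N$ is large. During the whole sweep, $R/\bar R$ stays between two positive constants independent of $N$.

Hence, for large $N$, the laps of $\mathcal P$ increase $R$ by more than $2M'$ and $\theta$ by more than $2M'/\bar R$. They also decrease $V$ by more than $M'/\bar R$, unless $V$ falls below $\frac14$. In that case $V$ is at most $\frac14+M/R_0\le\frac12$ after each remaining lap.

Fix such an $N$, and with it $d$. Then every sweep ends with $V\le\frac12$, and $R$ is of exact order $n$ in the $n$-th sweep. The increment of $\theta$ in that sweep is positive and of exact order $1/n$.

It remains to bound $h$. After the first triangular part we have $v_l\ge\sqrt R/2$. By (23), each step increases $|h|_\infty$ by at most $2\delta/\sqrt R$. So in the $n$-th sweep

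$$|h|_\infty\le2+M''\delta\sqrt n, \tag{24}$$

with $M''$ independent of $\delta$. For small $\delta$ this is less than $\eta\sqrt R/2$, which closes the induction.

Thus $y$ winds around the torus infinitely often. The map $J$ is injective. So, by (24), the direction of $v=Ju+h$ does not converge if $\delta$ is small enough. The ratios $v_i/v_1$ are bounded and change by $O(1/n)$ in the $n$-th sweep. Their limit set is therefore compact and connected, and it is not a single point.

After step 1, the covariances between $x_1$ and the other variables form the vector $-A_1v_{C_1}/v_1$. Hence $\Sigma^{(dn+1)}$ has a continuum of limit points, for all data in the open set (22). ∎
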